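# Transfinite Mind Change Bounds Encode Second-Order Arithmetic in Parametric Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric logic places deduction and induction on one scale, whose layers correspond to classification with less than $\beta$ mind changes. We ask whether the first-order laws that relate deduction to such a layer can be axiomatized. Hypotheses range over the Borel sets of worlds, and learners need not be computable. For three classical paradigms (all languages given by informants, all total functions, all recursive functions), the laws are decidable when $\beta$ is finite, by theorems of Rabin and Manthe.

Let $\beta$ be infinite and countable. We prove that if the data are closed under negation and the bound $\beta$ excludes some hypothesis, then true second-order arithmetic is many-one reducible to the set of true laws. For the classical paradigms and infinite recursive $\beta$, the two theories are equivalent. The method also shows that the MSO+U theory of $(\mathbb N,<)$ is many-one equivalent to second-order arithmetic.

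## 1 Introduction

Martin, Sharma and Stephan [14] asked whether a single formal system can accommodate deduction and induction. Their Parametric logic supplies a semantics. They weaken the compactness of logical consequence by ordinal degrees, and match the resulting layers with the difference hierarchy of topology and with the ordinal mind change bounds of Freivalds and Smith [7].

One would like a formal system for this semantics to prove its general laws. If two hypotheses can be classified with less than $\beta$ mind changes, can their conjunction? Can every hypothesis of one kind be split into hypotheses of another kind? Such questions are first-order sentences about one structure: the hypotheses, ordered by entailment, with a predicate for deduction and a predicate for the bound $\beta$. We take as hypotheses the Borel sets of worlds, and impose no computability requirement on learners. For finite $\beta$ and the classical spaces of languages and functions, an algorithm answers all these questions [13, 16].

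We show that no infinite countable bound admits such a treatment. Suppose that the data are closed under negation. Then either the bound is vacuous, or every sentence of second-order arithmetic translates effectively into a law with the same truth value (Theorem 18). In the second case the true laws cannot be axiomatized, even with the $\omega$-rule. For the classical spaces and infinite recursive $\beta$, second-order arithmetic is their exact complexity (Theorem 21). Some laws about $\omega$ mind changes on the recursive functions even change truth value under forcing.

The closest earlier result is due to Colcombet and Rabinovich [5]: the monadic theory of the binary tree, expanded by a predicate for Cantor–Bendixson rank $\beta$, is decidable only if $\beta$ is finite. Their proof builds on the undecidability of the logic MSO+U [3], established by Bojańczyk, Parys and Toruńczyk [4]. These arguments use an order or a tree, whereas our structure has only a topology. We also obtain all of second-order arithmetic instead of undecidability, and this gives the exact degree of MSO+U itself (Theorem 23). For some spaces, such as that of all languages given by positive data, the open sets alone encode second-order arithmetic [11]. The present result applies to spaces whose topology has a decidable theory, where the complexity comes from the mind change bound.

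Several ingredients have earlier sources. Numerical functions are compared through the sets on which they are bounded in [2, 4]. Modulo an ultrafilter, the resulting classes are the skies of Puritz [15]. Gurevich and Shelah [8] used forcing to interpret arithmetic in a monadic theory. The ideal in Lemma 8 is a variant of the limit of the Fubini powers of the Fréchet ideal [6]. We combine these ideas by coding every countable relation on skies, and by choosing a forcing that keeps infinitely many skies apart without adding reals.

Section 2 fixes notation, and Section 3 defines the laws of a paradigm. Section 4 encodes second-order arithmetic in certain abstract structures. Section 5 finds these structures around points of limit rank and proves the main reduction. Sections 6 and 7 draw the consequences for Inductive inference and for MSO+U. Section 8 concludes.

## 2 General notation

An ordinal $\lambda+n$, with $\lambda$ zero or a limit and $n\in\mathbb N$, has the parity of $n$. We write $\mathrm{Th}_2(\mathbb N)$ for the set of true sentences of second-order arithmetic. Reducibility and equivalence of theories are many-one. The Boolean algebra of subsets of $\mathbb N$ modulo finite sets is denoted $\wp(\mathbb N)/\mathrm{fin}$.

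Let $Y$ be a subset of a topological space. Its closure is $\overline Y$, and $Y'$ is the set of points of $Y$ that are not isolated in $Y$. Put $Y^{(0)}=Y$ and $Y^{(\gamma+1)}=(Y^{(\gamma)})'$, and take intersections at limits. The set $Y^{(\gamma)}$ is closed in $Y$ and increases with $Y$. For open $O$ we have $(Y\cap O)^{(\gamma)}=Y^{(\gamma)}\cap O$. For closed $Y,Z$ we have $(Y\cup Z)'=Y'\cup Z'$.

The set $Y$ is *discrete* if $Y'=\emptyset$, and *scattered* if some $Y^{(\gamma)}$ is empty. The *rank* of a point of a scattered set $Y$ is the largest $\gamma$ such that the point lies in $Y^{(\gamma)}$. Every neighbourhood of the point contains points of all smaller ranks, and in some neighbourhood all other points of $Y$ have smaller rank. Scattered second countable spaces are countable. In a metric space, the points of a discrete set are the centres of pairwise disjoint open balls.

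**Lemma 1** *Let $M$ be a metric space, $\gamma$ a countable ordinal, and $x\in M^{(\gamma)}$. Every neighbourhood of $x$ contains a countable compact set $K$ with $K^{(\gamma)}=\{x\}$.*

*Proof.* We use induction on $\gamma$, the case $\gamma=0$ being trivial. Choose nondecreasing ordinals $\gamma_j$ with $\sup_j(\gamma_j+1)=\gamma$, and distinct points $x_j\in M^{(\gamma_j)}\setminus\{x\}$ converging to $x$. Surround them by pairwise disjoint balls that lie in the neighbourhood, omit $x$, and have radii tending to $0$. In the $j$th ball choose a countable compact $K_j$ with $K_j^{(\gamma_j)}=\{x_j\}$. Then take $K=\{x\}\cup\bigcup_jK_j$. ∎

## 3 Logical paradigms

### 3.1 Hypotheses and layers

Among the parameters of a paradigm $\mathcal P$ in [14], two matter here: the class $\mathcal W$ of possible worlds and the countable set $\mathcal D$ of possible data.

**Notation 2** *We denote by $\mathbb W$ the space obtained from $\mathcal W$ by identifying worlds that satisfy the same data. Its topology is generated by the sets of models of the members of $\mathcal D$. A* hypothesis *is a member of the $\sigma$-algebra generated by the open sets.*

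Hypotheses are thus the properties expressed by infinitary Boolean combinations of data. The space $\mathbb W$ is second countable, and all its countable subsets are hypotheses. If $\mathcal D$ is closed under negation, up to equivalence, then $\mathbb W$ is homeomorphic to a subspace of Cantor space.

Three paradigms will be called *classical*. Their worlds are, respectively, all subsets of $\mathbb N$, all total functions on $\mathbb N$, and all total recursive functions. The data are the positive and negative facts about membership in the set or in the graph of the function. The corresponding spaces are homeomorphic to Cantor space, Baire space and $\mathbb Q$.

We use the description of the layers of the first level given in [14, Proposition 26].

**Definition 3** *Let $\beta$ be a nonnull countable ordinal. A* counter *on a space $Y$ is a map $c:Y\to\beta+1$ such that $\{x:c(x)\le\gamma\}$ is open for all $\gamma$. A hypothesis is $\Sigma_{1,\beta}$ if it is the set of points at which some counter on $\mathbb W$ has parity opposite to that of $\beta$. It is $\Pi_{1,\beta}$ if its complement is $\Sigma_{1,\beta}$, and $\Delta_{1,\beta}$ if it is both.*

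The $\Sigma_{1,1}$ hypotheses are the open sets: when true, they can be deduced from finitely many data. When the language names the sets involved, the classes $\Sigma_{1,\beta}$, $\Pi_{1,\beta}$ and $\Delta_{1,\beta}$ correspond to positive, negative and two-sided classification with less than $\beta$ mind changes [14, Propositions 34 and 46]. Our proofs use only Definition 3.

### 3.2 Laws

**Definition 4** *We denote by $\mathfrak H_\beta(\mathcal P)$ the set of hypotheses, equipped with inclusion and with unary predicates for $\Sigma_{1,1}$ and $\Sigma_{1,\beta}$. A* law *is a first-order sentence in this signature.*

A sufficiently rich countable language has the same true laws. Indeed, alternate between taking Skolem hulls and generating fragments. This extends any countable fragment of infinitary logic to one whose definable hypotheses form an elementary substructure of $\mathfrak H_\beta(\mathcal P)$.

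The points of $\mathbb W$ are the atoms of $\mathfrak H_\beta(\mathcal P)$, so laws can refer to closures and to finitely iterated derivatives. They can say that a hypothesis is scattered, since this means that every nonempty hypothesis included in it has an isolated point. They can say that it is metrizable, since by Urysohn's theorem this means regular and Hausdorff. The next lemma gives access to one transfinite derivative.

**Lemma 5** *Let $Y$ be a scattered or metrizable hypothesis. Then $Y^{(\beta)}=\emptyset$ iff every hypothesis $Z\subseteq Y$ is the intersection of $Y$ with a $\Sigma_{1,\beta}$ hypothesis.*

*Proof.* Suppose that $Y^{(\beta)}=\emptyset$ and $Z\subseteq Y$. For $x\in Y$ of rank $\gamma$, choose $c(x)\in\{\gamma,\gamma+1\}$ whose parity is opposite to that of $\beta$ exactly when $x\in Z$. This is a counter on $Y$. Extend it to $\mathbb W$ by sending $x$ to the least $\gamma$ such that $c\le\gamma$ on $O\cap Y$ for some neighbourhood $O$ of $x$. The extension is a counter and defines the required hypothesis.

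Suppose that $Y^{(\beta)}\ne\emptyset$. Then $Y$ includes a scattered set $K$ with a point of rank $\beta$, by Lemma 1 in the metrizable case. Let $Z$ consist of the points of $K$ whose rank in $K$ has the parity of $\beta$. Assume that $Z$ is the trace on $Y$ of the set defined by a counter $c$. Then $c(x)$ and the rank of $x$ have opposite parities for all $x\in K$.

By induction on rank, $c(x)$ exceeds the rank of $x$. Indeed, $c\le c(x)$ on a neighbourhood of $x$, and this neighbourhood contains points of all smaller ranks. So $c(x)$ is at least the rank of $x$, and parity excludes equality. At a point of rank $\beta$ we get $c(x)>\beta$, a contradiction. ∎

## 4 Connections with second-order arithmetic

### 4.1 Arrays

We first isolate the expressive power that the reduction needs. Two ideals of a Boolean algebra *agree below* $C$ if they have the same members $D\le C$. Countably generated ideals are allowed to be improper.

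**Definition 6** *An* array over *a Boolean algebra $\mathbb B$ is a structure with three sorts: the algebra $\mathbb B$, the set of all its countably generated ideals, and a set of* codes*. It has the Boolean operations, membership in ideals, and a relation $\mathrm{Rel}(C,r,I_0,I_1)$ between an element, a code and two ideals, subject to the following condition.*

$(\star)$ *For every sequence $(I_{i,0},I_{i,1})_{i\in\mathbb N}$ of pairs of countably generated ideals, there is a code $r$ such that $\mathrm{Rel}(C,r,I_0,I_1)$ holds iff $C$ is a finite join $C_0\vee\dots\vee C_N$ where $I_\ell$ and $I_{i,\ell}$ agree below $C_i$ for all $i\le N$ and $\ell\in\{0,1\}$.*

Nothing is required of the other codes. In $(\star)$ the $C_i$ can always be taken pairwise disjoint.

A code does not distinguish the listed pairs from their finite mixtures. An ultrafilter removes this ambiguity, but it may also identify different ideals. We use one code to specify which identifications are forbidden.

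**Definition 7** *Given a code $r$, let $\mathcal J_r$ be the set of all $C$ such that $\mathrm{Rel}(C,r,I,I)$ holds for some $I$. Call $r$* suitable *if $\mathcal J_r$ is a proper ideal and every decreasing $\omega$-sequence of nonzero elements of $\mathbb B/\mathcal J_r$ has a nonzero lower bound.*

Suitability is a first-order property in an array. By taking complements, its last clause is equivalent to the following. If $I$ is countably generated and no member of $I$ has its complement in $\mathcal J_r$, then some $C\notin\mathcal J_r$ satisfies $C\wedge D\in\mathcal J_r$ for all $D\in I$.

**Lemma 8** *Every array over $\wp(\mathbb N)/\mathrm{fin}$ has a suitable code $r$ and countably generated ideals $(J_m)_{m\in\mathbb N}$ such that, for $m\neq m'$, the ideals $J_m$ and $J_{m'}$ agree only below members of $\mathcal J_r$.*

*Proof.* Replace the underlying set $\mathbb N$ by the countable set $B$ of eventually null sequences $b\in\mathbb N^{\mathbb N}$. Put
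$$f_m(b)=b(0)+\dots+b(m),$$
and let $J_m$ be the ideal of sets on which $f_m$ is bounded. These ideals are countably generated and decrease with $m$. Let $r$ be given by $(\star)$ for the pairs $(J_m,J_{m+1})$.

A set lies in $\mathcal J_r$ iff it is a finite disjoint union of sets $C_m$ such that $J_m$ and $J_{m+1}$ agree below $C_m$. For the "if" direction, use the ideal generated by the sets $D\cap C_m$ with $D\in J_m$. If $m<m'$ and $J_m,J_{m'}$ agree below $C$, then so do $J_m,J_{m+1}$, hence $C\in\mathcal J_r$. It remains to prove suitability.

The ideals $J_m$ and $J_{m+1}$ agree below $C$ iff $f_{m+1}\le F\circ f_m$ on $C$ for some $F:\mathbb N\to\mathbb N$. So $\mathcal J_r$ consists of the subsets of the sets
$$Z(N,F)=\{b\in B: f_{m+1}(b)\le F(f_m(b))\text{ for some }m<N\}.$$
These sets form a directed family. None of them is cofinite, since we may choose $b(0)$ freely and then $b(m+1)>F(f_m(b))$ for all $m<N$. Thus $\mathcal J_r$ is a proper ideal.

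Let $C_0\supseteq C_1\supseteq\cdots$ lie outside $\mathcal J_r$. Choose $D_k\subseteq C_k$ containing exactly one sequence for each tuple $(b(0),\dots,b(k))$ that occurs in $C_k$. The function $f_k$ is finite-to-one on $D_k$, so $D_k\subseteq Z(k+1,F)$ for some $F$. Put $C=\bigcup_kD_k$. Then
$$C\setminus C_k\subseteq D_0\cup\dots\cup D_{k-1}\in\mathcal J_r.$$
Suppose that $C\subseteq Z(N,F)$. Membership in $Z(N,F)$ depends only on $b(0),\dots,b(N)$, so $D_N\subseteq Z(N,F)$ gives $C_N\subseteq Z(N,F)$, a contradiction. Hence $C$ gives the required nonzero lower bound. ∎

### 4.2 Relations between arrays and arithmetical truth

We use two standard facts on forcing [10, Chapters 14 and 15]. A statement holds in a generic extension iff some member of the generic filter forces it. If every decreasing $\omega$-sequence of conditions has a lower bound, then the extension has no new $\omega$-sequences of elements of the ground model. As usual, generic extensions can be replaced by Boolean-valued models, so the argument takes place in ZFC.

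**Proposition 9** *There is a computable map $\sigma\mapsto\sigma^\circ$, from sentences of second-order arithmetic to first-order sentences about arrays, with the following properties.*

- *If $\sigma^\circ$ holds in some array, then $\sigma$ is true.*
- *If $\sigma$ is true, then $\sigma^\circ$ holds in every array over $\wp(\mathbb N)/\mathrm{fin}$.*

*Proof.* Consider two-sorted structures $(S,\mathcal R)$, where $\mathcal R$ is a set of binary relations on $S$. Call such a structure *full* if $\mathcal R$ contains all nonempty countable relations. Let a relation $\rho$ also represent the set $\{x:\rho(x,x)\}$. Let $\bar\sigma$ assert that there are a relation $s$, with domain $M$, and an element $0\in M$ such that:

- $s$ is an injection of $M$ into $M\setminus\{0\}$;
- every represented set that contains $0$ and is closed under $s$ includes $M$;
- $\sigma$ holds when numbers range over $M$ and sets over the represented subsets of $M$.

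Here $x+y=z$ means that $(y,z)$ belongs to every relation that contains $(0,x)$ and is closed under $(u,v)\mapsto(s(u),s(v))$. The formula $x\cdot y=z$ is defined likewise, from $(0,0)$ and $(u,v)\mapsto(s(u),v+x)$.

In a full structure the orbit of $0$ under $s$ is represented, so the first two clauses make $(M,0,s)$ a copy of the natural numbers. All subsets of $M$ are then represented, and the definitions of sum and product are correct. Therefore a full structure satisfies $\bar\sigma$ iff $S$ is infinite and $\sigma$ is true.

Now let an array over $\mathbb B$ and a suitable code $r_0$ be given. Call the elements of $\mathbb B\setminus\mathcal J_{r_0}$ *conditions*, and force with the nonzero elements of $\mathbb B/\mathcal J_{r_0}$. The generic filter lifts to an ultrafilter $\mathcal U$ on $\mathbb B$ disjoint from $\mathcal J_{r_0}$. In what follows, ideals and codes are those of the given array, in the ground model.

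Put $I\sim I'$ if $I$ and $I'$ agree below a member of $\mathcal U$. Let $S$ be the set of equivalence classes. Let $\mathcal R$ consist of the relations
$$\rho_r=\{([I],[I']):\mathrm{Rel}(C,r,I,I')\text{ for some }C\in\mathcal U\}.$$

We claim that $(S,\mathcal R)$ is full in the extension. Enumerate a nonempty countable relation as $([I_{i,0}],[I_{i,1}])_{i\in\mathbb N}$. By suitability, the sequence of representatives lies in the ground model, so $(\star)$ supplies a code $r$ for it. Every listed pair belongs to $\rho_r$, as witnessed by $C=1$. Conversely, if a finite join $C_0\vee\dots\vee C_N$ belongs to $\mathcal U$, then some $C_i$ does. Hence $\rho_r$ contains no other pair, which proves the claim.

The extension has no new reals, so $\sigma$ has the same truth value there as in the ground model. Thus $(S,\mathcal R)$ satisfies $\bar\sigma$ iff $S$ is infinite and $\sigma$ is true.

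Next we check that forcing statements about $(S,\mathcal R)$ can be expressed in the array. Replace classes by ideals and relations by codes. Every statement is then built, by negation, conjunction and universal quantification over ideals and codes, from statements of the form "some $C\in\mathcal U$ satisfies $\theta(C)$", where $\theta$ is a formula of the array. For a condition $D$:

- $D$ forces a statement of that form iff for every condition $D'\le D$ there is a $C$ such that $\theta(C)$ holds and $C\wedge D'$ is a condition;
- $D$ forces $\neg\varphi$ iff no condition $D'\le D$ forces $\varphi$;
- $D$ forces a conjunction iff it forces both conjuncts;
- $D$ forces a universal statement iff it forces every instance.

These clauses are first-order in the parameter $r_0$, and do not depend on the array.

Let $\sigma^\circ$ say that for some suitable $r_0$, the condition $1$ forces $(S,\mathcal R)$ to satisfy $\bar\sigma$. If $\sigma^\circ$ holds, then $\sigma$ is true. Conversely, suppose that $\sigma$ is true and $\mathbb B=\wp(\mathbb N)/\mathrm{fin}$. Take $r_0$ from Lemma 8. The classes $[J_m]$ are then pairwise distinct for every generic $\mathcal U$. So $S$ is infinite, and $\sigma^\circ$ holds. ∎

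## 5 Connections with topology

Throughout this section, $\lambda$ is a countable limit ordinal, and $(\lambda_j)_{j\in\mathbb N}$ is a strictly increasing sequence with supremum $\lambda$.

### 5.1 Local structures

Let $K$ be a countable scattered metric space and let $p\in K$. Closures and ranks are taken in $K$. Two subsets of $K$ have the same *germ* at $p$ if they coincide on a neighbourhood of $p$. We denote a germ by any of its representatives.

**Definition 10** *The* local structure *$\mathfrak L(K,p)$ has the germs at $p$ as elements. It has the relations "$Y\subseteq Z$", "$Y\subseteq\overline Z$", "$Y$ is open", "$Y$ is discrete" and "$p\in Y$", each required to hold after restriction to some open neighbourhood of $p$. It also has the predicate "$Y$ is* big*", meaning that $p\in\overline{Y^{(\gamma)}}$ for all $\gamma<\lambda$.*

The derivatives of $Y$ and of $Y\cup\{p\}$ coincide outside $p$. It follows that $Y$ is big iff $p\in(Y\cup\{p\})^{(\lambda)}$. We say that $Z$ *covers* $Y$ when $Y\subseteq\overline Z$ as germs.

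For the rest of this subsection, $p$ has rank at most $\lambda$. Passing to an open neighbourhood of $p$ does not change the local structure, so we assume that all other points have rank less than $\lambda$. Each $G\subseteq K$ then defines a function from $K\setminus\{p\}$ to $\mathbb N$:
$$\widehat G(x)=\min\{j:x\notin\overline{G^{(\lambda_j)}}\}.$$
A function is *bounded on* a germ if it is bounded on some representative. The local structure cannot name the values of $\widehat G$, but it can tell where they are bounded.

**Lemma 11** *Let $Y$ be a germ that omits $p$. Then $\widehat G$ is bounded on $Y$ iff there is an open germ $O\supseteq Y$ such that $G\cap O$ is not big.*

*Proof.* If $\widehat G\le j$ on $Y$, take $O=K\setminus\overline{G^{(\lambda_j)}}$. Then $(G\cap O)^{(\lambda_j)}$ is empty. Conversely, suppose that $G\cap O$ is not big. Some open neighbourhood $V$ of $p$ then misses $G^{(\lambda_j)}\cap O$ for some $j$. Hence $\widehat G\le j$ on $Y\cap O\cap V$. ∎

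We now lay out a set $B$ of points near $p$, each approached by auxiliary points on which information can be stored.

**Definition 12** *A* configuration *is a pair $(B,E)$ of disjoint, nonempty, discrete germs that omit $p$, such that $E$ covers $B$ and $\widehat K$ is unbounded on every nonempty germ included in $B\cup E$.*

By Lemma 11, this is a first-order property in $\mathfrak L(K,p)$. Its last clause says that $\widehat K(x)$ tends to infinity as $x$ tends to $p$ within $B\cup E$.

**Lemma 13** *There are fixed formulas that, with any configuration $(B,E)$ as parameters, interpret in $\mathfrak L(K,p)$ an array over the algebra of germs of subsets of $B$.*

*Proof.* After shrinking $K$, we may assume that the sets $B$ and $E$ themselves are disjoint and discrete, and that $B\subseteq\overline E$.

*Functions.* Let $A$ be $B$ or $E$, and let $g:A\to\mathbb N$. Choose pairwise disjoint open balls $V_x$ centred at the points $x\in A$, and put
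$$G=\bigcup_{x\in A}\bigl(V_x\setminus K^{(\lambda_{g(x)})}\bigr).$$
Since $G$ is open, $G^{(\lambda_j)}\cap V_x$ consists of the points of $V_x$ whose rank lies in $[\lambda_j,\lambda_{g(x)})$. Its closure contains $x$ iff $j<g(x)$ and $x$ has rank at least $\lambda_j$. Thus $\widehat G=\min(g,\widehat K)$ on $A$. As $\widehat K$ tends to infinity, $\widehat G$ and $g$ are bounded on the same germs included in $A$. We say that $G$ *realizes* $g$.

*Ideals.* Let $G$ represent the ideal of germs $C\subseteq B$ on which $\widehat G$ is bounded. This ideal is countably generated, and membership in it is definable by Lemma 11. Conversely, consider the ideal generated by the germs of sets $C_0,C_1,\dots\subseteq B$. It consists of the germs on which the function
$$f(b)=\min\{j:b\in C_j\text{ or }\mathrm{dist}(b,p)\ge2^{-j}\}$$
is bounded. So it is represented by any set that realizes $f$.

*Codes.* A code is a quadruple $r=(R,H,G_0,G_1)$ of germs with $R\subseteq E$. Define $\mathrm{Rel}(C,r,I_0,I_1)$ to hold iff there is a germ $Y\subseteq R$ such that:

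1. $Y$ covers $C$, and $\widehat H$ is bounded on $Y$;
2. whenever $\ell\in\{0,1\}$, $X\subseteq Y$, $D\subseteq C$ and $X$ covers $D$, we have $D\in I_\ell$ iff $\widehat{G_\ell}$ is bounded on some germ that is included in $X$ and covers $D$.

It remains to verify $(\star)$. Let ideals $I_{i,\ell}$ be given, and choose $f_{i,\ell}:B\to\mathbb N$ bounded exactly on the members of $I_{i,\ell}$. Choose pairwise disjoint open balls $V_b$ centred at the points $b\in B$, of radius less than $\mathrm{dist}(b,p)/2$. Inside $E\cap V_b$, choose pairwise disjoint sequences $E_{b,i}$, $i\in\mathbb N$, each converging to $b$. Let $R$ be the union of all the $E_{b,i}$. Define functions on $E$ by
$$h=i\quad\text{and}\quad g_\ell=f_{i,\ell}(b)\quad\text{on }E_{b,i},$$
with value $0$ outside $R$. Let $H,G_0,G_1$ realize $h,g_0,g_1$.

The distance from $p$ to any point of $V_b$ is within a factor of $2$ of $\mathrm{dist}(b,p)$. This gives the following fact.

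$(*)$ Let $b\mapsto i(b)$ be a bounded function on $C$, and suppose that $X\subseteq\bigcup_{b\in C}E_{b,i(b)}$ covers $D\subseteq C$. Then $g_\ell$ is bounded on some germ that is included in $X$ and covers $D$ iff $b\mapsto f_{i(b),\ell}(b)$ is bounded on $D$.

Indeed, any such germ meets $E_{b,i(b)}$ for all $b\in D$ close to $p$. In the other direction, use $X\cap\bigcup_{b\in D}V_b$.

Suppose that $C$ is a disjoint union $C_0\cup\dots\cup C_N$ as in $(\star)$. Put $i(b)=i$ on $C_i$, and $Y=\bigcup_{b\in C}E_{b,i(b)}$. Clause 1 holds. A germ $D\subseteq C$ lies in $I_\ell$ iff $D\cap C_i\in I_{i,\ell}$ for all $i\le N$, that is, iff $b\mapsto f_{i(b),\ell}(b)$ is bounded on $D$. So clause 2 follows from $(*)$.

Conversely, suppose that $Y$ satisfies both clauses, with $h\le N$ on $Y$. For $i\le N$, let $C_i$ be the set of all $b\in C$ such that $Y\cap E_{b,i}$ is infinite. By clause 1, $C=C_0\cup\dots\cup C_N$ as germs. The set $X=Y\cap\bigcup_{b\in C_i}E_{b,i}$ covers every $D\subseteq C_i$. Clause 2 and $(*)$ now show that $I_\ell$ and $I_{i,\ell}$ agree below $C_i$. ∎

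**Proposition 14** *There is a computable map $\sigma\mapsto\sigma^\bullet$, independent of $\lambda$, with the following properties.*

- *If $p$ has rank at most $\lambda$ and $\mathfrak L(K,p)\models\sigma^\bullet$, then $\sigma$ is true.*
- *If $p$ has rank $\lambda$ and $\sigma$ is true, then $\mathfrak L(K,p)\models\sigma^\bullet$.*

*Proof.* Let $\sigma^\bullet$ say that the array of some configuration satisfies $\sigma^\circ$. The first claim follows from Proposition 9 and Lemma 13.

For the second, choose points $b_j$ of rank $\lambda_j+1$ converging to $p$. Surround them by pairwise disjoint balls of radius less than $\mathrm{dist}(b_j,p)/2$. In the $j$th ball, choose a sequence of points of rank $\lambda_j$ converging to $b_j$. Let $B=\{b_j:j\in\mathbb N\}$, and let $E$ be the union of these sequences. Then $(B,E)$ is a configuration whose algebra is isomorphic to $\wp(\mathbb N)/\mathrm{fin}$, so Proposition 9 applies. ∎

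### 5.2 Relations between local structures and laws

Let $\beta=\lambda+n$ with $n\in\mathbb N$. Laws can detect rank $\beta$, whereas bigness concerns rank $\lambda$. To bridge the gap, we work at many points simultaneously, arranged so that their accumulation supplies the remaining $n$ ranks.

**Definition 15** *A* frame *is a pair $(K,P)$ of hypotheses such that $K$ is scattered and metrizable, $K^{(\beta+1)}=\emptyset$, the set $P\subseteq K$ is discrete, and*
$$\overline P^{(n)}\ne\emptyset=\overline P^{(n+1)},$$
*closures being taken in $K$. A set $C\subseteq P$ is* null *if $\overline C^{(n)}=\emptyset$.*

The null sets form a proper ideal of subsets of $P$, to which "almost all" will refer. The set $K$ is countable, so all its subsets are hypotheses.

Being a frame is expressed in $\mathfrak H_\beta(\mathcal P)$ by a formula that depends only on $n$. Indeed, a point of $K$ lies in $K^{(\beta)}$ iff $(K\cap O)^{(\beta)}\ne\emptyset$ for all its open neighbourhoods $O$, and Lemma 5 expresses this.

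**Lemma 16** *From $n$ and a formula $\varphi$ of the language of local structures, one can compute a formula of $\mathfrak H_\beta(\mathcal P)$ that expresses, for all frames $(K,P)$, all $C\subseteq P$ and all $Y_1,\dots,Y_k\subseteq K$:*
$$\mathfrak L(K,p)\models\varphi(Y_1,\dots,Y_k)\quad\text{for almost all }p\in C.$$

*Proof.* We use induction on $\varphi$. Conjunction is immediate. The formula $\neg\varphi$ holds almost everywhere on $C$ iff every subset of $C$ on which $\varphi$ holds almost everywhere is null. The formula $\exists Y\varphi$ holds almost everywhere on $C$ iff some single $Y\subseteq K$ satisfies $\varphi$ almost everywhere on $C$. This is because witnesses at different points can be joined using pairwise disjoint balls.

For every atomic relation except bigness, the set of points at which it holds is definable from the topology. So it suffices to prove that the following are equivalent, since Lemma 5 expresses (ii).

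(i) For almost all $p\in C$, the set $Y$ is not big at $p$.

(ii) There are $D\subseteq C$ with $C\setminus D$ null, and an open $O\supseteq D$, such that $T=(Y\cap O)\cup\overline D$ satisfies $T^{(\beta)}=\emptyset$.

Assume (i), and let $D$ be the set of points of $C$ at which $Y$ is not big. For $p\in D$, choose an open neighbourhood $O_p$ that meets $\overline P$ only in $p$ and misses $(Y\cup\{p\})^{(\lambda)}$. Let $O$ be the union of the $O_p$. Then $T\cap O_p=(Y\cup\{p\})\cap O_p$, so $T^{(\lambda)}$ misses $O$. Hence
$$T^{(\lambda)}\subseteq\overline D\setminus D\subseteq\overline P^{(1)},$$
and $T^{(\beta)}\subseteq\overline P^{(n+1)}=\emptyset$.

Assume (ii), and let $A$ be the set of points of $D$ at which $Y$ is big. Then $A\subseteq T^{(\lambda)}$. Since $\overline A\subseteq T$ and $T^{(\lambda)}$ is closed in $T$, we get $\overline A\subseteq T^{(\lambda)}$. So $\overline A^{(n)}\subseteq T^{(\beta)}=\emptyset$. Thus $A$ is null, and (i) holds. ∎

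We can now prove the main reduction. It places no restriction on the form of the data.

**Theorem 17** *For every $n\in\mathbb N$ there is a computable map $\sigma\mapsto\sigma^*$, from sentences of second-order arithmetic to laws, with the following properties. Let $\beta=\lambda+n$, where $\lambda$ is a countable limit ordinal, and let $\mathcal P$ be any paradigm.*

- *If $\mathfrak H_\beta(\mathcal P)\models\sigma^*$, then $\sigma$ is true.*
- *If $\sigma$ is true and $\mathbb W$ has a metrizable subspace $M$ with $M^{(\beta)}\ne\emptyset$, then $\mathfrak H_\beta(\mathcal P)\models\sigma^*$.*

*Proof.* Using Lemma 16, let $\sigma^*$ say that there is a frame $(K,P)$ such that $\mathfrak L(K,p)\models\sigma^\bullet$ for almost all $p\in P$.

Suppose that such a frame exists. The points of $P$ of rank greater than $\lambda$ form a null set, because their closure lies in $K^{(\lambda+1)}$ and $K^{(\beta+1)}=\emptyset$. As $P$ is not null, $\sigma^\bullet$ holds at some point of rank at most $\lambda$. By Proposition 14, $\sigma$ is true.

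Now suppose that $\sigma$ is true and $M$ is as stated. By Lemma 1, choose a countable compact $K\subseteq M$ such that $K^{(\beta)}$ is a singleton. Let $P$ be the set of its points of rank $\lambda$. Then $P$ is discrete and $\overline P=K^{(\lambda)}$, so $(K,P)$ is a frame. By Proposition 14, $\sigma^\bullet$ holds at every point of $P$. ∎

## 6 Connections with Inductive inference

### 6.1 Incompleteness

With both positive and negative data, the topological assumption of Theorem 17 holds as soon as the mind change bound is a genuine restriction.

**Theorem 18** *Let $\beta$ be an infinite countable ordinal. Suppose that $\mathcal D$ is closed under negation and that some hypothesis is not $\Sigma_{1,\beta}$. Then $\mathrm{Th}_2(\mathbb N)$ is reducible to the theory of $\mathfrak H_\beta(\mathcal P)$. This remains true if the predicate for $\Sigma_{1,\beta}$ is replaced by a predicate for $\Pi_{1,\beta}$ or for $\Delta_{1,\beta}$.*

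*Proof.* The space $\mathbb W$ is metrizable, and $\mathbb W^{(\beta)}\ne\emptyset$ by Lemma 5. So Theorem 17 applies. Complementation defines $\Sigma_{1,\beta}$ from $\Pi_{1,\beta}$.

For the last case, we show that $Z$ is $\Sigma_{1,\beta}$ iff every $x\in Z$ has a clopen neighbourhood $V$ such that $Z\cap V$ is $\Delta_{1,\beta}$.

Let $c$ be a counter for $Z$, and let $x\in Z$. Choose a clopen neighbourhood $V$ of $x$ on which $c\le c(x)<\beta$. The counter equal to $c$ on $V$ and to $\beta$ elsewhere defines $Z\cap V$. The complement is defined by the counter equal to $c+1$ on $V$, and elsewhere to whichever of $0,1$ has parity opposite to that of $\beta$.

Conversely, cover $Z$ by countably many such sets $V$, and shrink them to pairwise disjoint clopen sets with the same union. Use on each of them the counter for the corresponding $Z\cap V$, and use the value $\beta$ outside their union. The resulting counter defines $Z$. ∎

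Restricting attention to universally valid laws does not help.

**Corollary 19** *Let $\beta$ be an infinite countable ordinal. The set of laws true in $\mathfrak H_\beta(\mathcal P)$ for all paradigms $\mathcal P$ is not definable in second-order arithmetic without parameters. In particular, it is not the set of theorems of a recursive proof system, with or without the $\omega$-rule.*

*Proof.* By Theorem 17, and since Cantor space is the space of a paradigm, $\sigma$ is true iff $\neg(\neg\sigma)^*$ belongs to this set. Apply Tarski's theorem on the undefinability of truth. ∎

### 6.2 The classical paradigms

In the classical paradigms the predicate for deduction is redundant, because inclusion and the mind change bound determine the topology.

**Lemma 20** *Let $\beta$ be a nonnull countable ordinal, and suppose that $\mathbb W$ is metrizable without isolated points. The class of open sets is definable from inclusion and the class of hypotheses $Y$ with $Y^{(\beta)}=\emptyset$. Hence it is definable from inclusion and $\Sigma_{1,\beta}$.*

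*Proof.* Call a hypothesis $A$ *thick at* $x$ if $x\in(A\cup\{x\})^{(\beta)}$. By Lemma 1, this holds iff some hypothesis $S\subseteq A$ satisfies $S^{(\beta)}=\emptyset\ne(S\cup\{x\})^{(\beta)}$. So thickness is definable. We claim that $x\in\overline Y$ iff every hypothesis whose complement is thick at no point of $Y$ is thick at $x$.

If $x\notin\overline Y$, then an open $A\supseteq Y$ with $x\notin\overline A$ is a counterexample.

Suppose that $x\in\overline Y$ and that the complement of $A$ is thick at no point of $Y$. Near each point of $Y$ this complement is scattered, hence nowhere dense, as $\mathbb W$ has no isolated points. So $Y$, and with it $x$, lies in the closure of the interior of $A$. That interior has no isolated points, so it is included in $(A\cup\{x\})^{(\beta)}$. Therefore $A$ is thick at $x$.

The claim defines closure, and hence openness. The last assertion follows from Lemma 5. ∎

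**Theorem 21** *Let $\mathcal P$ be a classical paradigm and $\beta$ a nonnull recursive ordinal. The first-order theory of the hypotheses, with inclusion and a single predicate for $\Sigma_{1,\beta}$, is decidable if $\beta$ is finite, and equivalent to $\mathrm{Th}_2(\mathbb N)$ if $\beta$ is infinite.*

*Proof.* For finite $\beta$, the class $\Sigma_{1,\beta}$ is definable from the open sets. The monadic theory of the topology, with quantification over Borel sets, is decidable for Cantor space and Baire space [13, Theorem 1.1 and Section 1.2], and for $\mathbb Q$ [16].

For infinite $\beta$, the lower bound follows from Theorem 17 and Lemma 20, since $\mathbb W^{(\beta)}=\mathbb W$. For the upper bound, represent hypotheses by Borel codes. The space, the codes, membership in a coded set, and sequences of open sets indexed by a recursive well-order are all definable in second-order arithmetic. So every law translates effectively into a sentence of that language. ∎

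The predicate $\Sigma_{1,\beta}$ enters the lower bound only through Lemma 5. Theorem 21 therefore also holds for the predicate $Y^{(\beta)}=\emptyset$. This is the topological condition that governs ordinal mind change bounds for *identification* of a class $Y$ by unrestricted learners [1, 12].

The theorems also show that the laws depend on the ambient universe of sets, even over a fixed countable class of worlds.

**Corollary 22** *Let $\mathcal P$ be the classical paradigm of recursive functions. There is a law whose truth in $\mathfrak H_\omega(\mathcal P)$ is equivalent, provably in ZFC, to the statement that every real is constructible. It holds in the constructible universe and fails after a Cohen real is added.*

*Proof.* The statement is expressible by a sentence $\sigma$ of second-order arithmetic [10, Chapter 25]. The proof of Theorem 17 for this $\sigma$ is carried out in ZFC. ∎

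## 7 Connections with automata theory

The logic MSO+U adds to monadic second-order logic a quantifier saying that a formula holds for arbitrarily large finite sets [3]. Over $(\mathbb N,<)$ it defines languages arbitrarily high in the projective hierarchy [9], and its theory is undecidable [4]. Arrays determine the degree of that theory.

**Theorem 23** *The MSO+U theory of $(\mathbb N,<)$ is equivalent to $\mathrm{Th}_2(\mathbb N)$.*

*Proof.* The upper bound is immediate. For the lower bound, consider infinite sets $B\subseteq E\subseteq\mathbb N$. For $e\in E$, let $L_e$ be the interval from $e$ up to, but excluding, the next member of $E$. For $b\in B$, let $E_b$ consist of the members of $E$ from $b$ up to, but excluding, the next member of $B$. Require that $|L_e|$ and $|E_b|$ tend to infinity. This is expressible in MSO+U, as it says that neither function is bounded on an infinite set. Such pairs $(B,E)$ exist.

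We repeat the construction of Lemma 13, with germs replaced by sets modulo finite sets. Put $\widehat G(e)=|G\cap L_e|$. Boundedness of $\widehat G$ on a subset of $E$ is expressible in MSO+U. Every function $g$ on $B$ or $E$ is realized by a set $G$ with $\widehat G(e)=\min(g(e),|L_e|)$. Hence sets $G$ represent exactly the countably generated ideals of $\wp(B)/\mathrm{fin}$.

Say that $Y$ covers $C\subseteq B$ if $Y$ meets $E_b$ for all but finitely many $b\in C$. Define codes and $\mathrm{Rel}$ by the same two clauses as before.

To verify $(\star)$, let $E_{b,i}$ contain just the $i$th member of $E_b$, if there is one, and be empty otherwise. Define $R$, $h$ and $g_\ell$ as before. For fixed $i$, only finitely many $E_{b,i}$ are empty. So $(*)$ holds, with $E_b$ in place of $V_b$. Both directions of the verification then apply, with "$Y\cap E_{b,i}$ is nonempty" in place of "$Y\cap E_{b,i}$ is infinite".

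Thus every such pair $(B,E)$ yields an array over a copy of $\wp(\mathbb N)/\mathrm{fin}$. By Proposition 9, $\sigma$ is true iff one of these arrays satisfies $\sigma^\circ$. ∎

## 8 Conclusion

Parametric logic defines finite and transfinite mind change bounds by one uniform scheme, but their laws differ sharply. In the classical paradigms, every finite bound has a decidable theory, and every infinite recursive bound has the complexity of second-order arithmetic. The reason is that a limit rank lets one ask whether a function is bounded. Convergence can tie two such functions together, and that suffices to code arbitrary countable relations.

Our results concern the first level of the hierarchy, Borel hypotheses and unrestricted learners. The argument does not apply to the infinite layers of higher levels, since all the sets it uses are countable and hence already lie in the first layer of the second level. We leave open whether those layers have decidable theories, and what the complexity of the laws becomes when learners must be computable.
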